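# Sharp Bounds on Delayed Generalization in Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear classifier trained by gradient descent on separable data can fit its training set long before it generalizes. Vedantam, Das and Lakshminarayanan (2026) gave a conditional lower bound on the generalization time in this model. We prove matching upper and lower bounds, with no hypotheses on the trajectory. For a given dataset with small margin $\gamma$, we find the generalization time up to a factor $1+O(\sqrt\gamma)$. Over all datasets of $N$ points, we show that the longest delay under a concentrated test distribution is of order $N^K$, and we compute $K$ exactly. Finally, we show that grokking occurs with i.i.d. data, zero initialization, no weight decay and no distribution shift. For data of radius $R\gg\gamma\sqrt N$, training accuracy can be perfect while test accuracy stays below chance for $N^{\Omega(R^2/(\gamma^2N))}$ times the training time, although it eventually becomes perfect too. This exponent is optimal up to a constant.

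## 1 Introduction

Test accuracy sometimes rises only after a long period of perfect training accuracy (Power et al., 2022). A theory of this effect should say how long that period is.

One of the simplest places to ask is linear classification of separable data, where gradient descent slowly approaches the maximum-margin separator (Soudry et al., 2018). Vedantam et al. (2026) studied this model with a learnable bias. They showed that the bias tends to $-\log\delta$, where $\delta$ measures the imbalance of the support vectors. Their Theorem 4.8 then bounds the time $T_Q(\epsilon)$ needed to reach test accuracy $1-\epsilon$:

$$T_Q(\epsilon)\ \ge\ \exp\Big(\frac{(1-\vartheta)|\log\delta|-RB}{1+2\epsilon(2\alpha-1)}\Big).\tag{1}$$

Here $B$ bounds the residual of the weights along the trajectory, $\vartheta\in(0,1)$ is a threshold, and $\alpha$ describes the test distribution. The bound is one-sided and needs two further hypotheses on the trajectory. Moreover, under their step-size condition its right side is below $1$ whenever the initial loss is at least $1$ (Appendix B.6). This includes zero initialization.

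**Our contribution.** We replace (1) by two-sided estimates that answer three questions. The step size is denoted by $\eta$.

**Question 1.** When does the model generalize on a given dataset?

**Answer.** From zero initialization and for small margin, it does so at step $(1+O(\sqrt\gamma))\,4(e^{\kappa_\epsilon}-1)/(\eta\gamma^2Z)$. Both $\kappa_\epsilon$ and $Z$ are read off from one convex problem on the support vectors. Theorem 4.3 is a non-asymptotic version for general initialization.

**Question 2.** How long can the delay be?

**Answer.** Training always ends within $\lceil 8/(\eta\gamma^2)\rceil$ steps. Generalization takes $\Theta(N^K/\eta)$ steps in the worst case, where $K=\frac{4(R^2+1)}{\gamma^2(1+2\epsilon(2\alpha-1))^2}-1$ (Theorem 4.5).

**Question 3.** Does a long delay require distribution shift?

**Answer.** No. For i.i.d. data with $N\ll R^2/\gamma^2$, the worst-case value of $\log(\eta\gamma^2T_Q(\epsilon))$ is of order $\frac{R^2\log N\,\log(1/\epsilon)}{\gamma^2N\epsilon}$ (Theorem 4.6).

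## 2 Related Work

Grokking has been analyzed for linear estimators (Levi et al., 2024) and for logistic regression near the separability threshold (Beck et al., 2025). Lyu et al. (2024) obtain it from large initialization and weight decay, and Xu et al. (2026) prove it for ridge regression. Gning and Dohmatob (2026) compute plateau lengths for a bilinear model with the squared loss, allowing zero weight decay. They separate fast nuisance weights from a slow signal weight, as our Theorem 4.2 does. At a fixed ratio of dimension to sample size, their plateau is inversely proportional to the signal strength. The plateau in Theorem 4.6 is exponential in $1/\gamma^2$.

Our tools come from work on implicit bias. Ji and Telgarsky (2019, 2021) use the effective step size $\eta\mathcal L_t$ and identify the limit of the transverse weights with the minimizer of the support-vector loss. Their directional rates already imply a generalization time polynomial in $N$ at fixed $R$ and $\gamma$, without the exact exponent. They and Nagarajan et al. (2021) use repeated majority points to tilt the iterates, and our lower bounds build on that idea. Bao (2026) bounds the time to weak alignment with the maximum-margin direction. The risk bounds of Shamir (2021) and Schliserman and Koren (2023) contain a term of order at least $R^2/(\gamma^2N)$, so they are uninformative in the regime of Theorem 4.6.

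## 3 Model Setup and Notation

We use the model of Vedantam et al. (2026). The training set consists of $N$ points $(\mathbf x_i,y_i)\in\mathbb R^d\times\{\pm1\}$. Fix a unit vector $\mathbf w_*$ and put $\mu=\gamma/2$.

**Assumption 3.1** (Separability and margin). The minimizer of $\|\mathbf w\|$ subject to $y_i(\mathbf w^\top\mathbf x_i+b)\ge1$ for all $i$ is $(\mathbf w,b)=(\mathbf w_*/\mu,0)$.

**Assumption 3.2** (Bounded support). All training and test points satisfy $\|\mathbf x\|\le R$ and $y\mathbf w_*^\top\mathbf x\ge\mu$.

Let $\bar R^2=R^2+1$, and let $\perp$ denote the component orthogonal to $\mathbf w_*$. We describe a labelled point by
$$s=y\mathbf w_*^\top\mathbf x,\qquad m=s/\mu\ge1,\qquad \xi=y(\mathbf x^\perp,1),$$
so that $\|\xi\|^2\le\bar R^2-s^2$. The support vectors are $\mathcal S=\{i:m_i=1\}$. Define
$$F(v)=\sum_{i\in\mathcal S}e^{-v^\top\xi_i},\qquad Z=\inf_vF(v).$$
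By the KKT conditions, the normalized dual coefficients form a probability vector $p$ on $\mathcal S$ with $\sum p_i\xi_i=0$. Each class has $p$-mass $1/2$, so Jensen's inequality gives $F(v)\ge2\sum p_ie^{-v^\top\xi_i}\ge2$. Hence $2\le Z\le|\mathcal S|$.

Vedantam et al. also work under the following condition. We need it only for Question 1.

**Assumption 3.3** (Regular support vectors). The $p_i$ can be chosen positive on $\mathcal S$, and $\{\xi_i\}_{i\in\mathcal S}$ spans $V=\operatorname{span}\{\xi_1,\dots,\xi_N\}$.

**Model:** In the coordinates $u=\mu\,\mathbf w_*^\top\mathbf w$ and $v=(\mathbf w^\perp,b)$, the score of a point is
$$y(\mathbf w^\top\mathbf x+b)=um+v^\top\xi.$$
A point is correct when its score is positive. We write $P(t)$ and $Q(t)$ for the training and population test accuracies after $t$ steps.

**Definition 3.4** (Training and generalization times). $T_P(\epsilon)$ is the least $t$ such that $P(\tau)\ge1-\epsilon$ for all $\tau\ge t$. The time $T_Q(\epsilon)$ is defined in the same way from $Q$.

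A test distribution is *concentrated*, written $\mathcal P_{conc}$, if its classes are balanced and $s$ is uniform on $[\gamma/2,\alpha\gamma]$ in each class, with $\alpha>1/2$. For $\epsilon\in[0,1/2)$ put $m_\epsilon=1+2\epsilon(2\alpha-1)$, so that $\mathbb P(m<m_\epsilon)=2\epsilon$.

**Loss and Update:** We run gradient descent on $\mathcal L=\sum_i\exp(-y_i(\mathbf w^\top\mathbf x_i+b))$ with a constant step size $\eta\le1/(\bar R^2\mathcal L_0)$. A subscript $t$ denotes the value after $t$ steps. This range of step sizes is larger than that of Vedantam et al. by a factor $2N$.

## 4 Model Generalizes on an Explicit Clock

### 4.1 Theoretical Result on Hyperplane Dynamics

The coordinate $u$ measures progress along the maximum-margin direction, while $v$ records the tilt and offset of the hyperplane. Define
$$g(u,v)=u+\log\mathcal L=\log\sum_ie^{-u(m_i-1)-v^\top\xi_i},$$
$$\Lambda_t=g_t-\log Z\ge0,\qquad U_t=\log(e^{u_0}+\eta\mu^2Zt).$$

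**Lemma 4.1.** *Under Assumptions 3.1 and 3.2, for any initialization:*

*(a) $\mathcal L_t$ and $g_t$ are nonincreasing, and $P(t)=1$ for all $t\ge8/(\eta\gamma^2)$;*

*(b) $u_t\ge U_t$;*

*(c) $\mu^2\|v_t-v_0\|^2\le\Lambda_0\,(u_t-u_0+3)$.*

See Appendix B.1 for the proof.

Parts (b) and (c) give $u_t\to\infty$ and $\|v_t\|=o(u_t)$, so $Q(t)=1$ for all large $t$. Definition 3.4 therefore agrees with that of Vedantam et al., who normalize by the supremum of the accuracy.

Under Assumption 3.3, $F$ is strictly convex and coercive on $v_0+V$. Let $\tilde v$ be its minimizer there, so that $F(\tilde v)=Z$. Let $\nu>0$ be the least eigenvalue on $V$ of $Z^{-1}\sum_{i\in\mathcal S}e^{-\tilde v^\top\xi_i}\xi_i\xi_i^\top$. Put $\chi=\bar R^2/\nu\ge1$ and
$$\omega=\mu^2\|\tilde v-v_0\|^2+\frac4Z\sum_{i\notin\mathcal S}\frac{e^{-u_0(m_i-1)-\tilde v^\top\xi_i}}{m_i-1}+(\eta\mu^2\mathcal L_0)^2.$$
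All of these quantities can be computed before training.

**Theorem 4.2.** *Under Assumptions 3.1–3.3, for every $t\ge0$,*
$$U_t\le u_t\le U_t+3\sqrt\omega.$$
*Whenever $U_t-u_0\ge2\max(\sqrt\omega,\chi\omega)$, we also have*
$$\bar R\,\|v_t-\tilde v\|\le\sqrt{\frac{5\chi\omega}{U_t-u_0}}.$$

See Appendix B.2 for the proof.

In particular, the last coordinate of $\tilde v$ is the bias limit $-\log\delta$. Vedantam et al. give a faster rate as $t\to\infty$, with an unspecified constant and starting time. Locating $T_Q$ requires a bound that is already in force when the accuracy changes, and Theorem 4.2 provides one.

### 4.2 Theoretical Result on Generalization Time

For any test distribution and $\epsilon\in[0,1)$, define the quantile
$$\kappa_\epsilon=\min\{\kappa:\ \mathbb P(-\tilde v^\top\xi/m\le\kappa)\ge1-\epsilon\}.$$

**Theorem 4.3.** *Let Assumptions 3.1–3.3 hold and let $h=\kappa_\epsilon-u_0>0$. Put $\Delta=4\sqrt\omega\,(1+\sqrt{\chi/h})$. If $\Delta\le\min(h/2,2)$, then*
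$$\frac{4\,(e^{\kappa_\epsilon-\Delta}-e^{u_0})}{\eta\gamma^2Z}\ \le\ T_Q(\epsilon)\ \le\ \frac{4\,(e^{\kappa_\epsilon+\Delta}-e^{u_0})}{\eta\gamma^2Z}.$$

**Corollary 4.4.** *Let Assumptions 3.1–3.3 hold and initialize at zero. Fix $N$, $R$, $\eta$, the non-support vectors, the $\xi_i$ for $i\in\mathcal S$, and the test law of $(m,\xi)$. If $\kappa_\epsilon>0$, then as $\gamma\to0$,*
$$T_Q(\epsilon)=(1+O(\sqrt\gamma))\,\frac{4\,(e^{\kappa_\epsilon}-1)}{\eta\gamma^2Z}.$$
*Suppose in addition that $\dim V=d$, and that the two classes have $n_+>n_-$ support vectors with the same mean of $\mathbf x^\perp$. Then, for $\mathcal P_{conc}$ and $\epsilon<1/2$,*
$$T_Q(\epsilon)=(1+O(\sqrt\gamma))\,\frac{2}{\eta\gamma^2\sqrt{n_+n_-}}\Big[\Big(\frac{n_+}{n_-}\Big)^{1/(2m_\epsilon)}-1\Big].\tag{2}$$

Both statements are proved in Appendix B.3.

In (2) we have $\kappa_\epsilon=|\log\delta|/m_\epsilon$. This confirms the exponent suggested by (1), removes the losses $\vartheta$ and $RB$, and supplies the missing time scale.

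Theorem 4.3 also applies to the empirical distribution. In the setting of (2), it shows that $T_P(0)$ obeys the same formula with $m_\epsilon$ replaced by $1$. So a pure offset delays generalization no more than it delays exact fitting. The much longer delays below come from tilt.

### 4.3 Worst-Case Delay under Distribution Shift

Call $\mathcal P_{conc}$ *symmetric* if $y$ is independent of $(s,\mathbf x^\perp)$. The planar test distribution of Vedantam et al. is symmetric.

**Theorem 4.5.** *Initialize at zero, let $\epsilon\in[0,1/2)$, and put*
$$K=\frac{4(R^2+1)}{\gamma^2m_\epsilon^2}-1.$$

*(a) For every dataset and symmetric $\mathcal P_{conc}$ satisfying Assumptions 3.1 and 3.2, in any dimension,*
$$T_Q(\epsilon)\le\Big\lceil\frac{4e^3}{\eta\gamma^2Z}\Big(\frac NZ\Big)^K\Big\rceil.$$

*(b) Let $R\ge3$ and $\alpha\gamma\le1$, and let $N\ge1000$ be even. For each admissible $\eta$ there are a planar dataset and a symmetric $\mathcal P_{conc}$ satisfying Assumptions 3.1–3.3 with*
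$$T_Q(\epsilon)\ge\frac{K}{37\,\eta\gamma^2}\Big(\frac N{e^{15}}\Big)^K.$$

See Appendix B.4 for the proof.

For fixed $R,\gamma,\alpha,\epsilon$, the worst-case generalization time is thus $\Theta(N^K/\eta)$, while the training time is $O(1/\eta)$.

### 4.4 Worst-Case Delay without Distribution Shift

Now let the training points be drawn i.i.d. from the test distribution $\mathcal P$.

**Theorem 4.6.** *There are absolute constants $c_0,C_0,C_1,N_0>0$ with the following property. Initialize at zero. Let $N\ge N_0$, $N^{-1/2}\le\epsilon\le1/2$, $R\ge1$ and $R^2\ge C_0N\gamma^2$, and put*
$$J=\frac{R^2\log(1/\epsilon)}{\gamma^2N\epsilon}.$$

*(a) Let $\mathcal P$ satisfy Assumption 3.2. With probability at least $1-2^{1-\epsilon N/4}$, either the sample violates Assumption 3.1 or*
$$T_Q(\epsilon)\le\frac{N^{C_1J}}{\eta\gamma^2}.$$

*(b) There is a $\mathcal P$ with balanced classes, satisfying Assumption 3.2 in dimension at most $3N+1$, for which the following holds with probability $1-o(1)$. The sample satisfies Assumption 3.1, and*
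$$P(t)=1\ \text{ and }\ Q(t)<1-\epsilon\qquad\text{for all }\ \frac8{\eta\gamma^2}\le t\le\frac{N^{c_0J}}{\eta\gamma^2}.$$
*The $o(1)$ tends to zero as $N\to\infty$, uniformly in the other parameters.*

See Appendix B.5 for the proof.

Take $\epsilon=1/2$ in (b). The model fits the sample, stays below chance throughout the stated interval, and finally reaches $Q=1$ by Lemma 4.1. This is the standard form of grokking, which Vedantam et al. report not having observed in this model.

## 5 Conclusion and Limitations

We determined the generalization time at three levels of precision. For a regular dataset with small margin, we found its leading constant. For the worst dataset under a symmetric concentrated test distribution, we found the exact power of $N$. For i.i.d. data, we found the worst-case exponent up to an absolute constant.

The analysis covers the exponential loss and full-batch gradient descent, and it assumes that test points respect the training margin. Theorem 4.3 needs $\Delta$ to be small. We ran no experiments, and we do not claim that this condition holds in the runs of Vedantam et al. The lower bounds in Theorems 4.5 and 4.6 use constructed examples, so they do not show that such delays are typical.

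# Supplementary Materials

## A Notation

- $\eta_t=\eta\mathcal L_t=\eta e^{g_t-u_t}$ is the effective step size.
- $\sigma_t=\mu^2\sum_{\tau<t}\eta_\tau$ is the rescaled effective time.
- $q_i$ is the fraction of the current loss carried by point $i$.

In this notation, gradient descent reads
$$u_{t+1}=u_t+\mu^2\eta_t\sum_iq_im_i,\qquad v_{t+1}=v_t+\eta_t\sum_iq_i\xi_i=v_t-\eta_t\nabla_vg(u_t,v_t).\tag{3}$$
Thus $u_t$ increases, $u_t-u_0\ge\sigma_t$, and $v_t\in v_0+V$.

The function $g$ is nonincreasing in $u$, and $g(u,v)\ge\log F(v)$. In the orthonormal coordinates $(u/\mu,v)$, both $g$ and $\log\mathcal L$ are log-sum-exps of linear forms of norm at most $\bar R$. Both are therefore convex and $\bar R^2$-smooth.

## B Proofs

### B.1 Bounds for every dataset

*Proof of Lemma 4.1.* (a) The update is a gradient step of size $\eta_t$ on $\log\mathcal L$, whose gradient has norm at least $\mu$. If $\eta_t\bar R^2\le1$, smoothness gives
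$$\eta_{t+1}\le\eta_te^{-\mu^2\eta_t/2}\le\frac{\eta_t}{1+\mu^2\eta_t/2}.\tag{4}$$
By induction, $\eta_t\bar R^2\le1$ for all $t$, and $1/\eta_t>\mu^2t/2$. For $t\ge2/(\eta\mu^2)$ this gives $\mathcal L_t<1$, so all training scores are positive.

Monotonicity of $g$ in $u$ and smoothness in $v$ give
$$g_{t+1}\le g(u_t,v_{t+1})\le g_t-\Big(\frac1{\eta_t}-\frac{\bar R^2}2\Big)\|v_{t+1}-v_t\|^2\le g_t-\frac{\|v_{t+1}-v_t\|^2}{\eta_t+\bar R^2\eta_t^2}.\tag{5}$$
The last step uses $(1-x/2)(1+x)\ge1$ on $[0,1]$.

(b) By (3), $e^{u_{t+1}}\ge e^{u_t}(1+\mu^2\eta_t)=e^{u_t}+\eta\mu^2e^{g_t}\ge e^{u_t}+\eta\mu^2Z$.

(c) Since $\mu^2\eta_t\le1$, inequality (4) gives $\eta_t-\eta_{t+1}\ge\mu^2\eta_t^2/3$. Hence $\mu^2\bar R^2\sum_t\eta_t^2\le3$. By (5) and Cauchy–Schwarz,
$$\mu^2\|v_t-v_0\|^2\le(g_0-g_t)\,\mu^2\sum_{\tau<t}(\eta_\tau+\bar R^2\eta_\tau^2)\le\Lambda_0(\sigma_t+3).$$
Finally, $\sigma_t\le u_t-u_0$. ∎

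### B.2 Hyperplane dynamics

*Proof of Theorem 4.2.*

**An energy inequality.** Put
$$\phi_t=\Big(\frac{u_t-u_0-\sigma_t}\mu,\ v_t\Big),\qquad\tilde\phi=(0,\tilde v),\qquad G_t(a,v)=g(u_0+\sigma_t+\mu a,\,v).$$
Then (3) says $\phi_{\tau+1}=\phi_\tau-\eta_\tau\nabla G_\tau(\phi_\tau)$. Smoothness gives $\eta_\tau\|\nabla G_\tau(\phi_\tau)\|^2\le2(G_\tau(\phi_\tau)-G_\tau(\phi_{\tau+1}))$. Expanding the square and using convexity, we obtain
$$2\eta_\tau\big(G_\tau(\phi_{\tau+1})-G_\tau(\tilde\phi)\big)\le\|\phi_\tau-\tilde\phi\|^2-\|\phi_{\tau+1}-\tilde\phi\|^2.\tag{6}$$
For $\tau<t$ we have $G_\tau(\phi_{\tau+1})\ge G_{\tau+1}(\phi_{\tau+1})=g_{\tau+1}\ge g_t$. Also
$$G_\tau(\tilde\phi)\le\log Z+\frac1Z\sum_{i\notin\mathcal S}e^{-(u_0+\sigma_\tau)(m_i-1)-\tilde v^\top\xi_i}.$$
The number $x=(\sigma_{\tau+1}-\sigma_\tau)(m_i-1)$ is at most $\eta_\tau\mu R\le1$, so $x\le2(1-e^{-x})$. Telescoping gives
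$$\sum_\tau(\sigma_{\tau+1}-\sigma_\tau)e^{-\sigma_\tau(m_i-1)}\le\frac2{m_i-1}.$$
Multiply (6) by $\mu^2$ and sum over $\tau<t$. The result is
$$2\sigma_t\Lambda_t+(u_t-u_0-\sigma_t)^2\le\omega.\tag{7}$$
In particular, $\sigma_t\ge U_t-u_0-\sqrt\omega$ by Lemma 4.1(b).

**The clock.** Each increment of $\sigma_t$ is at most $\mu^2\eta_0\le\sqrt\omega$. Let $t_1$ be the first index with $\sigma_{t_1}\ge\sqrt\omega$, so that $\sigma_{t_1}\le2\sqrt\omega$. For $\tau\ge t_1$, inequality (7) gives $\Lambda_\tau\le\sqrt\omega$. Using $e^x-1\le xe^x$ and $u_0+\sigma_\tau\le u_\tau$,
$$e^{u_0+\sigma_{\tau+1}}-e^{u_0+\sigma_\tau}\le e^{u_\tau}\mu^2\eta_\tau e^{\sqrt\omega}=\eta\mu^2Ze^{\Lambda_\tau+\sqrt\omega}\le\eta\mu^2Ze^{2\sqrt\omega}.$$
Thus $u_0+\sigma_t\le U_t+2\sqrt\omega$ for every $t$. By (7), $u_t\le U_t+3\sqrt\omega$. The lower bound is Lemma 4.1(b).

**Tilt and offset.** Suppose $U_t-u_0\ge2\max(\sqrt\omega,\chi\omega)$. Then $\sigma_t\ge(U_t-u_0)/2$, so (7) gives
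$$\Lambda_t\le\frac{\omega}{U_t-u_0}\le\frac1{2\chi}\le\frac12.$$
Put $\varrho=\bar R\|v_t-\tilde v\|$. Give $i\in\mathcal S$ the probability $e^{-\tilde v^\top\xi_i}/Z$, and consider the random variable $X=-(v_t-\tilde v)^\top\xi_i$. Stationarity of $\tilde v$ gives $\mathbb EX=0$. Moreover $|X|\le\varrho$, $\mathbb EX^2\ge\varrho^2/\chi$, and $\mathbb Ee^X=F(v_t)/Z\le e^{\Lambda_t}$.

Since $e^x-1-x\ge x^2/(2+|x|)$ for all real $x$,
$$\frac{\varrho^2}{2+\varrho}\le\chi(e^{\Lambda_t}-1)\le1.3\,\chi\Lambda_t\le0.65.$$
This forces $\varrho\le1.6$. Hence $\varrho^2\le3.6\cdot1.3\,\chi\Lambda_t\le5\chi\omega/(U_t-u_0)$. ∎

### B.3 Delayed generalization time

*Proof of Theorem 4.3.* Put $\bar\varrho=4\sqrt{\chi\omega/h}$, so that $\Delta=4\sqrt\omega+\bar\varrho$. The hypothesis on $\Delta$ implies $h/2\ge2\max(\sqrt\omega,\chi\omega)$. Whenever $U_t\ge u_0+h/2$, Theorem 4.2 and $m\ge1$ therefore give, for every test point,
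$$|(v_t-\tilde v)^\top\xi|/m\le\sqrt{10\chi\omega/h}<\bar\varrho.\tag{8}$$
Also $U_{t+1}-U_t\le\eta\mu^2Ze^{-u_0}\le\eta\mu^2\mathcal L_0\le\sqrt\omega$.

**Upper bound.** Suppose $U_t\ge\kappa_\epsilon+\bar\varrho$. By (8) and $u_t\ge U_t$, every point with $-\tilde v^\top\xi/m\le\kappa_\epsilon$ has positive score. So $Q(t)\ge1-\epsilon$. It follows that $U_{T_Q(\epsilon)}\le\kappa_\epsilon+\bar\varrho+\sqrt\omega\le\kappa_\epsilon+\Delta$.

**Lower bound.** Let $t$ be the first index with $U_t\ge\kappa_\epsilon-\Delta$. This level is at least $u_0+h/2$, so $t\ge1$ and (8) applies. By Theorem 4.2,
$$u_t+\bar\varrho<\kappa_\epsilon-\Delta+4\sqrt\omega+\bar\varrho=\kappa_\epsilon.$$
A correctly classified point must satisfy $-\tilde v^\top\xi/m<u_t+\bar\varrho$. By minimality of $\kappa_\epsilon$, we get $Q(t)<1-\epsilon$. Hence $T_Q(\epsilon)>t$ and $U_{T_Q(\epsilon)}\ge\kappa_\epsilon-\Delta$.

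Inverting the definition of $U_t$ gives both claims. ∎

*Proof of Corollary 4.4.* The quantities $Z,\tilde v,\chi,\kappa_\epsilon$ do not depend on $\gamma$, and $1/(m_i-1)=O(\gamma)$ for $i\notin\mathcal S$. So $\omega=O(\gamma)$ and $\Delta=O(\sqrt\gamma)$, which proves the first formula.

Under the additional hypotheses, $\nabla F$ vanishes at $(0,\tilde b)$ with $\tilde b=\frac12\log(n_+/n_-)$. This point lies in $V$ because $\dim V=d$. Hence $\tilde v=(0,\tilde b)$ and $Z=2\sqrt{n_+n_-}$. For $\kappa>0$ we have $\mathbb P(-y\tilde b/m>\kappa)=\frac12\mathbb P(m<\tilde b/\kappa)$. Therefore $\kappa_\epsilon=\tilde b/m_\epsilon$, which gives (2). ∎

### B.4 Worst case under distribution shift

Put $s_\epsilon=\mu m_\epsilon$, so that $K=\bar R^2/s_\epsilon^2-1>0$.

*Proof of Theorem 4.5(a).* Here $\Lambda_0=\log(N/Z)$. From the stated time onward, Lemma 4.1(b) gives $u_t\ge K\Lambda_0+3$. For a test point with $s\ge s_\epsilon$, Lemma 4.1(c) gives
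$$\frac{(v_t^\top\xi)^2}{m^2}\le\Lambda_0(u_t+3)\,\frac{\bar R^2-s^2}{s^2}\le K\Lambda_0(u_t+3)\le u_t^2-9.$$
So the point is correct.

The remaining points have total mass $2\epsilon$. Two points with the same $(s,\mathbf x^\perp)$ and opposite labels have scores summing to $2u_tm>0$, so at most one of them is wrong. By symmetry, the error is at most $\epsilon$. ∎

*Proof of Theorem 4.5(b).*

**Construction.** Let $M=N/2-1$ and $\ell=\log M\ge6$. Put
$$r=\sqrt{R^2-s_\epsilon^2}\ge\sqrt8,\qquad c=-\frac1r,\qquad\beta=\frac\mu{\sqrt K}\Big(1+\frac6\ell\Big),\qquad a=\beta\sqrt{1+c^2}.$$
Since $1+r^2=Ks_\epsilon^2$, we have $\beta\le a=(1+6/\ell)\mu s_\epsilon/r\le1$.

For each label $y$, take one point $(y\mu,c)$ and $M$ copies of $(y\mu,c+ya)$. All have norm less than $3$. The constraints at the two single points force $\mu w_1\ge1+|cw_2+b|$. So Assumption 3.1 holds with $\mathbf w_*=(1,0)$, and every point is a support vector.

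The test point with label $y$ and margin $s$ is $(ys,\sqrt{R^2-s^2})$.

**Dynamics.** Put
$$\psi=cw_2+b,\qquad X=\frac{a(w_2-cb)}{1+c^2},\qquad Y=\frac{\beta^2u}{\mu^2}.$$
Then $e^g=2\cosh\psi\,(1+Me^{-aw_2})$. With $q=1/(1+e^{aw_2}/M)$ evaluated at step $t$, the update (3) becomes
$$\psi_{t+1}=\psi_t+\eta_t\big(caq-(1+c^2)\tanh\psi_t\big),\qquad X_{t+1}=X_t+\eta_t\beta^2q,\qquad Y_{t+1}=Y_t+\eta_t\beta^2.$$
The map $\psi\mapsto\psi-\eta_t(1+c^2)\tanh\psi$ is nondecreasing, and $|caq|\le(1+c^2)/2$. So $|\tanh\psi_t|\le1/2$ by induction. Consequently $\cosh\psi\le2/\sqrt3$ and
$$|aw_2-X|=\frac{|ac\psi|}{1+c^2}\le\log2.$$
It follows that
$$X_{t+1}-X_t\le Y_{t+1}-Y_t\le(X_{t+1}-X_t)(1+2e^{X_t}/M).$$
Summing, and bounding a left Riemann sum of $e^x$ by its integral, gives
$$X_t\le Y_t\le X_t+2e^{X_t}/M.$$
Since $Y_t\to\infty$, there is a first index $t^*$ with $X_{t^*}\ge\ell$. The increments of $X$ are at most $1$, so
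$$Y_{t^*}\le X_{t^*}+2e<(1+6/\ell)X_{t^*}.$$

**The test error at $t^*$ exceeds $\epsilon$.** We have $rw_2+b=r(w_2-cb)=s_\epsilon\sqrt K\,X/\beta$. At time $t^*$, the negative test point with margin $s_\epsilon$ therefore has score
$$um_\epsilon-(rw_2+b)=\frac{s_\epsilon\sqrt K}\beta\Big(\frac{Y_{t^*}}{1+6/\ell}-X_{t^*}\Big)<0.$$
Also $aw_2\ge\ell-\log2>0$, so the score of a negative test point is continuous and increasing in $s$. Since $s_\epsilon<\alpha\gamma$, more than a fraction $2\epsilon$ of the negative class is wrong. Hence $T_Q(\epsilon)>t^*$.

**The time $t^*$ is large.** Consider the steps $t<t^*$ with $X_t\ge\ell-2$. Together they increase $X$ by at least $1$, so they increase $u$ by at least $\mu^2/\beta^2\ge K/4$. At each of them,
$$u_t\ge\frac{K(\ell-2)}{(1+6/\ell)^2}\ge K(\ell-14),\qquad e^{g_t}\le\frac4{\sqrt3}(1+2e^2)\le37.$$
Each therefore increases $u$ by $\eta\mu^2e^{g_t-u_t}\le37\eta\mu^2e^{-K(\ell-14)}$. This gives $t^*\ge K(e^{-14}M)^K/(37\eta\gamma^2)$, and $M\ge N/e$.

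**Regularity.** Move the two single points to $(y\mu,c-ya')$ with $a'>0$ small. Now $(y\mu,c)$ is a convex combination, with positive weights, of all the points of class $y$. So Assumptions 3.1–3.3 hold. The iterate at $t^*$ is continuous in $a'$, so the strict inequalities that gave $Q(t^*)<1-\epsilon$ persist. ∎

### B.5 Worst case without distribution shift

We first record a margin bound that allows the offset $m$. The method is classical: a double sample, combined with a perceptron cover as in Zhang (2002).

**Lemma B.1.** *Let $(m_i,\xi_i)_{i\le N}$ be i.i.d. copies of $(m,\xi)$, where $\|\xi\|\le\bar R$. Let $\epsilon N\ge8$ and let $D\ge1$ be an integer. With probability at least $1-2\binom{4N+D}D2^{-\epsilon N/2}$, every $z$ with $16\bar R^2\|z\|^2\le D$ and $\min_i(m_i+z^\top\xi_i)\ge1/2$ satisfies $\mathbb P(m+z^\top\xi\le0)\le\epsilon$.*

*Proof.* Suppose some $z$ violates the conclusion, and draw a second sample of size $N$. By Chebyshev's inequality, with probability at least $1/2$ it contains at least $\epsilon N/2$ points with $m+z^\top\xi\le0$. Call these points bad.

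Start from $z'=0$ and repeat the following updates while one applies:

- If a point of the first sample has $m+z'^\top\xi\le1/4$, add $\xi/(4\bar R^2)$ to $z'$.
- If a bad point has $m+z'^\top\xi>1/4$, subtract $\xi/(4\bar R^2)$ from $z'$.

In either case the signed vector $\pm\xi$ has inner product at least $1/4$ with $z-z'$. So $\|z-z'\|^2$ drops by at least $1/(16\bar R^2)$, and there are at most $D$ updates.

The final $z'$ is one of at most $\binom{4N+D}D$ vectors determined by the pooled sample. At least $\epsilon N/2$ pooled points have $m+z'^\top\xi\le1/4$, and all of them lie in the second sample. Now swap the $i$-th points of the two samples independently with probability $1/2$, which preserves their joint law. For a fixed $z'$, the last event has probability at most $2^{-\epsilon N/2}$. A union bound finishes the proof. ∎

*Proof of Theorem 4.6(a).* Take $D=\lfloor c_1\epsilon N/\log(1/\epsilon)\rfloor$. For a small absolute $c_1$ and large $N_0$, we have $1\le D\le N$ and
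$$\binom{4N+D}D\le(5eN/D)^D\le2^{\epsilon N/4}.$$
So the event of Lemma B.1 has the stated probability. Suppose it occurs and Assumption 3.1 holds.

Since $g_t\le g_0=\log N$, every training score is at least $u_t-\log N$. When $u_t\ge2\log N$, the vector $z=v_t/u_t$ therefore satisfies $m_i+z^\top\xi_i\ge1/2$ for all $i$. By Lemma 4.1(c), it also satisfies $\|z\|^2\le2\log N/(\mu^2u_t)$. Thus $Q(t)\ge1-\epsilon$ whenever
$$u_t\ge\max\Big(2,\ \frac{32\bar R^2}{\mu^2D}\Big)\log N.$$
The right side is $O(J\log N)$, because $\bar R^2\le2R^2$ and $J\ge C_0\ge1$. Lemma 4.1(b) and $Z\ge2$ give $u_t\ge\log(\eta\gamma^2t/2)$. Since $\eta\gamma^2\le4/N$, rounding $t$ up can be absorbed into $C_1$. ∎

*Proof of Theorem 4.6(b).* We place the test error on coordinates missed by the sample, a device familiar from margin lower bounds (Grønlund et al., 2020). A weak common feature makes gradient descent keep the wrong sign on these coordinates for a long time. Take $C_0\ge10^5$.

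**Construction.** Put
$$\lambda=\log\frac2{3\epsilon},\qquad k=\Big\lceil\frac{3N}{4\lambda}\Big\rceil,\qquad r=\frac R2,\qquad a=\frac{100\mu^2}r.$$
Then $0.4\log(1/\epsilon)\le\lambda\le\frac12\log N$ and $k\le3N$. From $r^2\ge10^5N\mu^2$ we get
$$ka^2\le\mu^2,\qquad ra+ka^2\le101\mu^2\le\frac{r^2}{300N}.\tag{9}$$
Let $y$ be uniform and let $\mathbf x=y(\mu,\zeta)\in\mathbb R^{1+k}$. The vector $\zeta$ is independent of $y$ and is

- an *anchor*, $\zeta=0$, with probability $N^{-1/2}$;
- a *faint point*, $\zeta=a(1,\dots,1)$, with probability $1/4-N^{-1/2}$;
- a *spike*, $\zeta=-r\mathbf e_j$, with probability $3/(4k)$ for each $j\le k$.

Assumption 3.2 holds, with $m=1$ for every point.

**The sample.** Call $j$ *seen* if a spike at $j$ occurs in the sample, and let $n$ be the number of unseen coordinates. A coordinate is unseen with probability
$$\Big(1-\frac3{4k}\Big)^N=e^{-\lambda+O(\lambda/k)}=(1.5+o(1))\,\epsilon.$$
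These events are pairwise negatively correlated, so $\operatorname{Var}n\le\mathbb En$. Also $\epsilon k\ge\sqrt N/\log N\to\infty$. By Chebyshev's inequality, with probability $1-o(1)$:

- $1.4\,\epsilon k\le n\le2\epsilon k$;
- each class contains an anchor and at least $N/10$ faint points;
- there are at most $2\sqrt N$ anchors.

Fix such a sample. The anchors of the two classes force Assumption 3.1, as in Appendix B.4.

**An invariant.** Let $w_1,\dots,w_k$ be the weights on $\zeta$. Put
$$X=a\sum_jw_j,\qquad u^*=\frac{R^2\log N}{2\cdot10^4\,n\gamma^2}.$$
We claim that at every step with $u_t\le u^*$,
$$|b|\le2,\qquad rw_j+X\le1\ \ (j\text{ seen}),\qquad2u\le rw_j\le100u\ \ (j\text{ unseen}).\tag{10}$$
This holds at $t=0$. Assume it holds at a step with $u\le u^*$. We verify it at the next step.

If $X>1$, all seen weights are negative, so $X\le100\,nau/r=10^4n\gamma^2u/R^2$. In either case $X\le\frac12\log N$.

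Let $A^\pm$ be the sum of $\exp(-\sum_jw_j\zeta_j)$ over the training points of class $\pm1$. A faint point contributes $e^{-X}$, a spike at most $e^{1-X}$, and an anchor $1$. Hence
$$A^\pm\ge Ne^{-X}/10,\qquad A^++A^-\le eNe^{-X}+2\sqrt N\le5Ne^{-X}.\tag{11}$$

*The bias.* The recursion of Vedantam et al. (Lemma 4.5) can be written as $b\mapsto b-\eta_t\tanh(b-b^*)$, where $b^*=\frac12\log(A^+/A^-)$. By (11), $|b^*|\le\frac12\log50<2$. Since $\eta_t\le1$, the new bias lies between $b$ and $b^*$.

*Loss shares.* Let $q_{\rm f}$ be the share of the loss carried by the faint points, and $q_{(j)}$ the share carried by the spikes at $j$. By (11), $e^g=A^+e^{-b}+A^-e^b\le5Ne^{|b|-X}$. The faint points of one class contribute at least $Ne^{|b|-X}/10$ to $e^g$, and a spike at $j$ contributes at least $e^{rw_j-|b|}$. Therefore
$$q_{\rm f}\ge\frac1{50},\qquad q_{(j)}\ge\frac{e^{rw_j+X}}{5e^4N}\ge\frac{e^{rw_j+X}}{300N}\quad(j\text{ seen}).$$
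By (3), $w_j$ changes by $\eta_t(aq_{\rm f}-rq_{(j)})$, and $u$ changes by $\mu^2\eta_t$.

*Unseen coordinates.* Here $q_{(j)}=0$. The increment of $rw_j$ is $100q_{\rm f}$ times that of $u$, and $100q_{\rm f}\in[2,100]$.

*Seen coordinates.* The increment of $rw_j+X$ is at most $\eta_t(ra+ka^2-r^2q_{(j)})$. If $rw_j+X\ge0$, this is nonpositive by (9). Otherwise it is at most $101\mu^2\eta_t\le1$. In both cases the new value is at most $1$. This proves (10).

**The plateau.** Let $t\ge8/(\eta\gamma^2)$ and $u_t\le u^*$. Lemma 4.1(a) gives $P(t)=1$. In particular the anchors of both classes are correct, so $|b|<u$. By (10), a test spike at an unseen coordinate has score $u-rw_j+yb<0$. Therefore
$$1-Q(t)\ge\frac{3n}{4k}\ge1.05\,\epsilon.$$

**Its length.** Since $n\le2\epsilon k=O(\epsilon N/\log(1/\epsilon))$, we have $u^*\ge2c_0J\log N$ for an absolute $c_0>0$. The increments of $u$ are at most $1$, so
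$$e^{u_{t+1}}-e^{u_t}\le2\eta\mu^2e^{g_t}\le\eta\gamma^2N/2.$$
For $t\le N^{c_0J}/(\eta\gamma^2)$ this gives $e^{u_t}\le N^{c_0J+1}$. Choose $C_0\ge1/c_0$. Then $c_0J\ge1$, so $u_t\le u^*$ throughout the stated interval. ∎
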